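# Asymptotically Tight Bounds for Bounded-Depth Improvements of SEPT in Bayesian Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two classes of exponentially distributed jobs are to be scheduled non-preemptively on one machine so as to minimize the expected total completion time. The rate of one class is known, and the rate of the other has a gamma prior. The shortest expected processing time policy (SEPT) is known to be asymptotically optimal if the known class has a single job, and to have performance guarantee 2 in general. We ask how far these results can be improved by looking ahead. A policy has *depth* $r$ if it turns to the known class whenever no outcome of $r$ more jobs could make the unknown class look shorter. This covers $r$-step lookahead on top of SEPT, $r$ rounds of policy improvement applied to SEPT, and, for $r=1$, the knowledge gradient policy.

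We show that, as $r\to\infty$, no policy of depth $r$ has a performance guarantee below $1+(c-o(1))/r$, where $c=0.0506\ldots$, and that $r$ rounds of policy improvement achieve $1+(c+o(1))/r$. For every fixed $r$, we determine the best worst-case ratio at depth $r$ exactly, in the limit of many jobs in the unknown class.

## 1 Introduction

SEPT minimizes the expected total completion time on one machine when processing times are independent and their distributions are known [11]. When a parameter must be learned from completed jobs, it can pay to process a job that looks longer, for the sake of the information it provides. Marbán, Rutten, and Vredeveld [7] bound the loss that SEPT incurs by ignoring this effect. They contrast its short-term view with the long-term view of an optimal policy, which is difficult to compute for large instances. The usual compromises are lookahead and policy improvement. In this paper, we determine how much of the gap they can close.

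**Problem definition.** We use the model of [7]. One machine processes $n_A\ge1$ jobs of class $J^A$ and $n_B\ge1$ jobs of class $J^B$ without preemption. All jobs are available at time zero. Given the rates, the processing times are independent and exponential, with known rate $\mu$ for $J^B$ and unknown rate $\vartheta$ for $J^A$. The belief about $\vartheta$ is a gamma distribution with rate $\omega>0$ and shape $\alpha>1$. Completing a job of class $J^A$ in time $y$ changes $(\omega,\alpha)$ to $(\omega+y,\alpha+1)$.

Policies are non-anticipative and may be randomized. Idle time reveals nothing, so we exclude it. We write $\mathbb E[\Pi]$ for the expected total completion time of a policy $\Pi$, and OPT for an optimal policy. Let
$$R(\Pi;n_A,n_B)=\sup_{\mu,\omega,\alpha}\frac{\mathbb E[\Pi]}{\mathbb E[\mathrm{OPT}]}.$$
The *performance guarantee* of $\Pi$ is the supremum of this ratio over $n_A$ and $n_B$.

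While both classes have jobs left, SEPT chooses $J^A$ if the current belief satisfies $\omega/(\alpha-1)<1/\mu$, and chooses $J^B$ otherwise. Put $\mathrm{SEPT}_0=\mathrm{SEPT}$. The policy $\mathrm{SEPT}_{r+1}$ is obtained by one round of *policy improvement*: in every state it chooses the class that would be best if $\mathrm{SEPT}_r$ took over after the next job. Ties go to $J^B$.

**Definition.** Let $r\ge0$ be an integer. A policy has *depth* $r$ if it chooses $J^B$ whenever both classes have jobs left and
$$\frac{\omega}{\alpha-1+r}\ge\frac1\mu .$$

In such a state, even $r$ processing times equal to zero would not make SEPT prefer $J^A$. In all other states the policy is unrestricted.

**Related work.** Burnetas and Katehakis [2] reduce the two-class problem to a stopping problem, and Hamada and Glazebrook [5] describe optimal policies by allocation indices. For $n_B=1$, it is shown in [7] that the ratio of SEPT is at most $5/4$, and at most $1+2/(n_A+1)$ for $n_A\ge3$. The same authors later treat arbitrary $n_B$ [8] and two unknown rates [9], and obtain the tight guarantee 2. These are the closest results to ours, and they concern the case $r=0$. Merlis et al. [10] study the non-Bayesian problem and give learning algorithms with sublinear excess cost.

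Policy improvement is due to Howard [6]. Bertsekas and Castañon [1] use it in stochastic scheduling under the name of rollout. The knowledge gradient policy [13] acts as if the next observation were the last. With exponential observations it can assign zero value to information, as noted by Ryzhov and Powell [12]. Ding and Ryzhov [3] and Edwards, Fearnhead, and Glazebrook [4] study the resulting mistakes. Our notion of depth extends this observation from one step to $r$ steps. We are not aware of earlier tight approximation bounds for these policies in the present model.

**Our contribution.** We first show that, for every gamma prior and every fixed $r$, a policy of depth $r$ loses $\Omega(n_An_B)$ as $n_A\to\infty$ (Theorem 1). We then find the exact worst case. Let $G_\alpha$ be gamma distributed with shape $\alpha$ and rate 1. For $d\ge0$, define
$$\rho(d)=\sup_{\alpha>1}\frac{\mathbb E\big(1-\frac{\alpha-1+d}{G_\alpha}\big)^+}{1+\sqrt{1+\frac d{\alpha-1}}},\qquad 
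\gamma(d)=\sup_{\alpha>1}\frac{\mathbb E\big(1-\frac{\alpha-1+d}{G_\alpha}\big)^+}{1+\frac d{\alpha-1}}. \tag{1}$$
For fixed $r$ and $n_A\to\infty$, the best worst-case ratio among policies of depth $r$ is
$$\frac1{1-\rho(r)}+o(1)\quad\text{for arbitrary }n_B,\qquad 1+\frac{2n_B\gamma(r)+o(1)}{n_A}\quad\text{for fixed }n_B .$$
Both values are attained by $\mathrm{SEPT}_r$ (Theorems 2 and 3). Thus no fixed depth improves the order $1/n_A$ in [7]. A single round of improvement lowers the limiting ratio for arbitrary $n_B$ from 2 to a number between 1.059 and 1.154.

Finally, let $\xi$ be standard normal and put
$$\kappa=\max_{z>0}\,z\,\mathbb E(\xi-z)^+=0.1012\ldots$$
Over all instances, the performance guarantee of $\mathrm{SEPT}_r$ is $1+(\kappa/2+o(1))/r$ as $r\to\infty$. No policy of depth $r$ has a better leading constant (Corollary 1 and Theorem 4).

Section 2 sets up the dynamic programs. Section 3 contains the lower bounds, and Section 4 shows that they are attained.

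## 2 Dynamic programming formulation

We scale time so that $\mu=1$, and write $M=1/\vartheta$. A *state* is a triple $x=(n,\omega,\alpha)$, where $n$ is the number of remaining jobs of class $J^A$. Initially $n=n_A$. With a state we associate
$$p=\mathbb E[M]=\frac{\omega}{\alpha-1},\qquad b=\omega-(\alpha-1),\qquad h=\mathbb E(1-M)^+=\mathbb E\Big(1-\frac{\omega}{G_\alpha}\Big)^+ .$$
We call $b$ the *excess*. SEPT chooses $J^A$ exactly when $b<0$, and a policy of depth $r$ chooses $J^B$ when $b\ge r$.

Let $X_1,X_2,\ldots$ be the processing times of class $J^A$, extended to an infinite sequence. Let $x_t$, $p_t$ and $b_t$ refer to the state after $t$ of these jobs. Then $p_t=\mathbb E[M\mid X_1,\dots,X_t]$ is a martingale, and
$$b_t=b+\sum_{i=1}^t(X_i-1),\qquad \Pr[X_1>y]=(1+y/\omega)^{-\alpha}.$$
For $n\ge1$ we write $Pf(x)=\mathbb E f(x_1)$. The *saving* of a stopping time $\tau\le n$ is
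$$v(\tau)=\mathbb E\sum_{t=0}^{\tau-1}(1-p_t)=\mathbb E[(1-M)\tau].$$

Let $V^*(x)$ be the largest saving. Let $\sigma_d$ be the first $t$ with $b_t\ge d$ or $t=n$, and let $W_d(x)$ be the largest saving subject to $\tau\le\sigma_d$. Both values are zero if $n=0$. For $n\ge1$, backward induction gives
$$V^*=(1-p+PV^*)^+,\qquad W_d=\mathbf 1\{b<d\}\,(1-p+PW_d)^+ .$$
Independent randomization increases neither value.

The first lemma is a form of the reduction in [2].

**Lemma 1.** *Let $\tau_i$ be the number of jobs of class $J^A$ that a policy $\Pi$ processes before its $i$-th job of class $J^B$. Then*
$$\mathbb E[\Pi]=L-\sum_{i=1}^{n_B}v(\tau_i),\qquad\text{where}\quad L=p\,\frac{n(n+1)}2+\frac{n_B(n_B+1)}2+n\,n_B .$$
*Consequently, $\mathbb E[\mathrm{OPT}]=L-n_BV^*$, and $\mathbb E[\Pi]\ge L-n_BW_r$ if $\Pi$ has depth $r$.*

*Proof.* The first two terms of $L$ account for the contributions of jobs to completion times in their own class.

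The event $\{\tau_i>t\}$ depends only on $X_1,\dots,X_t$ and on randomness independent of $(M,X_1,X_2,\dots)$. Hence class $J^A$ delays the $i$-th job of class $J^B$ by $\mathbb E\sum_{t<\tau_i}p_t$ in expectation. That job has mean length 1, independently of $\tau_i$, and delays $n-\tau_i$ jobs of class $J^A$. These two contributions add up to $n-v(\tau_i)$.

Processing all of $J^B$ at an optimal stopping time attains $v(\tau_i)=V^*$ for all $i$. A policy of depth $r$ has $\tau_i\le\sigma_r$, because jobs of class $J^B$ do not change the excess. $\square$

Lemma 1 explains why lookahead has bounded depth. Suppose $b\ge r\ge1$, so that $p_0>1$ and $p_t\ge1$ for all $t\le r$. A plan that hands over to SEPT after at most $r$ jobs of class $J^A$ has $\tau_i\le r$ for all $i$. If it starts with $J^A$, its savings are negative, whereas processing all of $J^B$ first has saving zero. So a policy that always takes the first action of a best such plan has depth $r$. The same holds if the plan freezes the belief at the handover, which for $r=1$ gives the knowledge gradient policy.

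Since $h$ decreases and $p$ increases in $\omega$, the quantities in (1) satisfy
$$\rho(d)=\sup_{b\ge d}\frac h{1+\sqrt p},\qquad \gamma(d)=\sup_{b\ge d}\frac hp .$$
We also put $H(d)=\sup_{b\ge d}h$.

**Lemma 2.** *We have $V^*\le nh\le n$, and $V^*(n,\omega,\alpha)/n\to h$ as $n\to\infty$. Moreover, for $d\ge0$,*
$$V^*-W_d\le n\min\big\{H(d),\ \gamma(d)\,p,\ \rho(d)(1+\sqrt p)\big\}. \tag{2}$$

*Proof.* The first claim follows from $(1-M)\tau\le n(1-M)^+$.

For the limit, process $k$ jobs, and then continue to the end if and only if $p_k<1$. The saving is $k(1-p)+(n-k)\mathbb E(1-p_k)^+$. By the law of large numbers, $p_k\to M$ almost surely, so $\mathbb E(1-p_k)^+\to h$. Now let $n\to\infty$ and then $k\to\infty$.

For (2), truncate an optimal stopping time at $\sigma=\sigma_d$. This gives
$$V^*-W_d\le\mathbb E V^*(x_\sigma)\le n\,\mathbb E\big[h(x_\sigma)\mathbf 1\{b_\sigma\ge d\}\big].$$
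The three bounds follow from the definitions, since $\mathbb E p_\sigma=p$ and $\mathbb E\sqrt{p_\sigma}\le\sqrt p$. $\square$

Next we describe policy improvement. Let $C_0=\{x:n\ge1,\ b<0\}$. Given $C_j$, let $\tau^j$ be the first $t$ with $x_t\notin C_j$, and define
$$V_j=v(\tau^j),\qquad Q_j=1-p+PV_j,\qquad C_{j+1}=\{x:n\ge1,\ Q_j(x)>0\},\qquad u_j=V^*-V_j .$$

**Lemma 3.** *The following hold for all $j\ge0$.*

*(a) $C_j\subseteq C_{j+1}$ and $0\le V_j\le V_{j+1}$. Further, $V_j>0$ on $C_j$.*

*(b) While both classes have jobs left, $\mathrm{SEPT}_j$ chooses $J^A$ exactly on $C_j$. It has depth $j$, and $\mathbb E[\mathrm{SEPT}_j]=L-n_BV_j$.*

*(c) $u_{j+1}\le Pu_j$ if $n\ge1$, and $u_j=0$ if $n\le j$.*

*(d) $u_j(x)=\mathbb E V^*(x_{\tau^j})$.*

*Proof.* (a) We have $V_j=Q_j$ on $C_j$ and $V_j=0$ elsewhere. Clearly $V_0>0$ on $C_0$. If $V_j>0$ on $C_j$, then $C_j\subseteq C_{j+1}$ and $V_j\le Q_j^+$. Induction on $n$ now gives
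$$V_{j+1}\ge Q_j^+\ge V_j, \tag{3}$$
because on $C_{j+1}$ we have $V_{j+1}=1-p+PV_{j+1}\ge Q_j$, while elsewhere $V_{j+1}=Q_j^+=0$. In particular, $V_{j+1}>0$ on $C_{j+1}$.

(b) The claim holds for $j=0$. Suppose it holds for $j$. By Lemma 1, a job of class $J^A$ followed by $\mathrm{SEPT}_j$ costs $L-n_BQ_j$, and a job of class $J^B$ followed by $\mathrm{SEPT}_j$ costs $L-(n_B-1)V_j$. Either $V_j=0$ or $V_j=Q_j>0$, so the first option is strictly better exactly when $Q_j>0$. The cost formula follows from Lemma 1. If $b\ge j+1$, then $b_1\ge j$, so $V_j(x_1)=0$ and $Q_j=1-p<0$.

(c) By (3), $u_{j+1}\le(1-p+PV^*)^+-(1-p+PV_j)^+\le Pu_j$. The second claim follows by induction, as $u_j=0$ for $n=0$.

(d) On $C_j$ we have $V^*\ge V_j>0$, and hence $u_j=Pu_j$. Outside $C_j$ we have $u_j=V^*$. $\square$

## 3 Lower bounds for policies of depth $r$

We begin by showing that bounded depth is costly whatever the prior.

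**Theorem 1.** *Fix $r$, $\omega$ and $\alpha$. There are $\delta>0$ and $n_0$ such that every policy $\Pi$ of depth $r$ satisfies*
$$\mathbb E[\Pi]-\mathbb E[\mathrm{OPT}]\ge\delta\,n_An_B\qquad\text{for all }n_A\ge n_0\text{ and }n_B\ge1 .$$
*In particular, $\Pi$ is not asymptotically optimal for $n_A=n_B\to\infty$.*

*Proof.* If $X_1\ge r+1-b$, then $\sigma_r\le1$. This event has positive probability for every value of $M$, so
$$2\delta:=\mathbb E\big[(1-M)^+\mathbf 1\{X_1\ge r+1-b\}\big]>0 .$$
We obtain $W_r\le\mathbb E[(1-M)^+\sigma_r]\le n(h-2\delta)+1$. By Lemma 2, $V^*-W_r\ge\delta n$ for large $n$, and Lemma 1 gives the inequality. The last claim follows because $L=O(n^2)$ when $n_B=n$. $\square$

The worst instances are those in which the prior lies exactly on the threshold $b=r$.

**Theorem 2.** *Let $\Pi$ have depth $r$. Then*
$$\liminf_{n_A\to\infty}\ \sup_{n_B}R(\Pi;n_A,n_B)\ge\frac1{1-\rho(r)},$$
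*and for every fixed $n_B$,*
$$\liminf_{n_A\to\infty}\ n_A\big(R(\Pi;n_A,n_B)-1\big)\ge2n_B\gamma(r).$$

*Proof.* Fix $\alpha>1$ and let $\omega=\alpha-1+r$. Then $\Pi$ processes all of $J^B$ first, so $\mathbb E[\Pi]=L$. By Lemmas 1 and 2,
$$\mathbb E[\mathrm{OPT}]=L-n\,n_B(h+o(1)).$$
For $n_B=\lceil n\sqrt p\,\rceil$ we have $L/n^2\to\sqrt p\,(1+\sqrt p)$, and therefore
$$\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\Pi]}\to1-\frac h{1+\sqrt p}.$$
For fixed $n_B$ we have $\mathbb E[\mathrm{OPT}]/n^2\to p/2$, and therefore
$$n\Big(\frac{\mathbb E[\Pi]}{\mathbb E[\mathrm{OPT}]}-1\Big)\to\frac{2n_Bh}p .$$
Taking the supremum over $\alpha$ proves both claims. $\square$

The following proposition evaluates these bounds.

**Proposition 1.**

*(a) $\rho(0)=1/2$ and $\gamma(0)=1$.*

*(b) $e^{-2}/(1+\sqrt2)\le\rho(1)\le1/(3\sqrt{2\pi})$.*

*(c) The functions $\rho$ and $\gamma$ are positive, nonincreasing, and left-continuous on $(0,\infty)$.*

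*(d) As $d\to\infty$, we have $dH(d)\to\kappa$, $d\gamma(d)\to\kappa$ and $d\rho(d)\to\kappa/2$.*

*Proof.* (a) For $b=0$ we have $p=1$ and $h\le1$, and $h\to1$ as $\alpha\downarrow1$.

(b) Here $\omega=\alpha$. For $\alpha=2$ we get $p=2$ and $h=\int_1^\infty4(\theta-1)e^{-2\theta}\,\mathrm d\theta=e^{-2}$. For general $\alpha$, Stirling's lower bound gives
$$h\le\frac{\mathbb E(G_\alpha-\alpha)^+}\alpha=\frac{\alpha^{\alpha-1}e^{-\alpha}}{\Gamma(\alpha)}\le\frac1{\sqrt{2\pi\alpha}} .$$
It remains to note that $\sqrt\alpha\,(1+\sqrt p)=\sqrt\alpha+\alpha/\sqrt{\alpha-1}\ge3$.

(c) Positivity and monotonicity are immediate. Let $0<d'<d$ and $\lambda=d/d'$. For fixed $\alpha$, raising the excess from $d'$ to $d$ multiplies $\omega$, and hence $M$ and $p$, by a factor of at most $\lambda$. It therefore lowers $h$ by at most $\lambda-1$. Since $p\ge1$,
$$\rho(d)\le\rho(d')\le\lambda\big(\rho(d)+\lambda-1\big),$$
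and the same holds for $\gamma$.

(d) Let $d\to\infty$, let $\alpha=\alpha(d)>1$ be arbitrary, and put $\omega=\alpha-1+d$. Write $U=(G_\alpha-\alpha)/\sqrt\alpha$ and $s=(d-1)/\sqrt\alpha$. Then $\mathbb EU^2=1$ and $\mathbb EU^4=3+6/\alpha\le9$. For $d>1$,
$$d\,h=\frac d{\sqrt\alpha}\,\mathbb E\Big[\frac\alpha{G_\alpha}(U-s)^+\Big]\le\frac d{\sqrt\alpha}\,\mathbb E(U-s)^+. \tag{4}$$
Pass to a subsequence along which $d/\sqrt\alpha\to z\in[0,\infty]$. If $z=0$, the right-hand side tends to zero. It also does so if $z=\infty$, because $(U-s)^+\le U^4/s^3$. Otherwise $\alpha\to\infty$, and by the central limit theorem and uniform integrability it tends to $z\,\mathbb E(\xi-z)^+\le\kappa$. Hence $\limsup dH(d)\le\kappa$.

Conversely, let $z$ attain $\kappa$ and take $\alpha=(d/z)^2$. Then $p\to1$, and $\alpha/G_\alpha\to1$ in probability. The equality in (4) now gives $d\,h\to\kappa$. Together with $\gamma\le H$ and $\rho\le H/2$, this proves all three limits. $\square$

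**Corollary 1.** *Every policy of depth $r$ has performance guarantee at least $1/(1-\rho(r))$. As $r\to\infty$, this bound equals $1+(\kappa/2+o(1))/r$.*

## 4 Performance guarantee for $\mathrm{SEPT}_r$

A round of policy improvement raises the threshold on the excess by at most one. To match the lower bounds, it must gain almost this full amount, although doing so relies on the unlikely event that the next job is very short. The next lemma shows that the full gain is nearly achieved, at an additive cost that depends on neither the number of jobs nor the number of rounds.

**Lemma 4.** *Let $0<\eta<1$ and $K=e^\eta/\eta$. For all $j\ge0$ and in every state,*
$$V_j\ge W_{(1-\eta)j}-Kp .$$

*Proof.* Let $\psi(M)=KM\,\mathbf 1\{M>1\}$, and let $\Psi(x)$ be the expectation of $\psi(M)$ under the belief in state $x$. Then $0\le\Psi\le Kp$ and $P\Psi=\Psi$. We prove by induction on $j$ that
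$$V_j\ge W_{(1-\eta)j}-\Psi .$$
For $j=0$ this holds because $V_0=W_0$. Assume it for $j$, and put $d=(1-\eta)j$ and $d'=d+1-\eta$. We claim that
$$W_{d'}(x)>\Psi(x)\quad\Longrightarrow\quad x\in C_{j+1}. \tag{5}$$

Suppose $W_{d'}(x)>\Psi(x)$, so that $n\ge1$. Let $\tau=\tau(X_1,X_2,\dots)$ attain $W_{d'}(x)$. We apply the same rule to the observations that follow the first job, and set
$$\tau'=\min\{\tau(X_2,X_3,\dots),\,n-1\}.$$
Write $T=\mathbb E[\tau\mid M]$ and $T'=\mathbb E[\tau'\mid M]$. Since $\tau\le n$ and the observations are i.i.d. given $M$, we have $T-1\le T'\le T$.

For $t<\tau'$, the constraint on $\tau$ gives $b+\sum_{i=2}^{t+1}(X_i-1)<d'$. If also $X_1\le\eta$, it follows that $b_{t+1}<d$. On the event $X_1\le\eta$, the rule $\tau'$ is thus feasible for $W_d(x_1)$. Given $M$, this event is independent of $\tau'$ and has probability $w(M)=1-e^{-\eta/M}$. Using the induction hypothesis on this event and $V_j\ge0$ outside it, we obtain
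$$Q_j(x)\ge\mathbb E\Big[(1-M)\big(1+w(M)T'\big)-w(M)\psi(M)\Big]. \tag{6}$$

We show that, for every $M$, the integrand in (6) is at least
$$w(1)\big((1-M)T-\psi(M)\big).$$
If $M\le1$, then $\psi(M)=0$, and
$$1+w(M)T'\ge w(M)(1+T')\ge w(1)T .$$
If $M>1$, then $w(M)T'\le w(1)T$, and hence
$$(1-M)\big(1+w(M)T'\big)\ge w(1)(1-M)T-(M-1).$$
Moreover,
$$w(1)-w(M)=e^{-\eta}\big(e^{\eta(1-1/M)}-1\big)\ge\frac{M-1}{KM},$$
which gives $-w(M)\psi(M)\ge-w(1)\psi(M)+(M-1)$. Adding the two estimates proves the bound. Thus $Q_j(x)\ge w(1)\big(W_{d'}(x)-\Psi(x)\big)>0$, which is (5).

We finish by induction on $n$. If $W_{d'}(x)\le\Psi(x)$, then $V_{j+1}(x)\ge0$ suffices. Otherwise $W_{d'}(x)>0$, and $x\in C_{j+1}$ by (5). Therefore
$$V_{j+1}(x)=1-p+PV_{j+1}(x)\ge1-p+PW_{d'}(x)-P\Psi(x)=W_{d'}(x)-\Psi(x).\qquad\square$$

The following lemma turns a bound in the stopping states into a bound on the ratio.

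**Lemma 5.** *Let $\varepsilon\ge0$. Suppose that*
$$V^*(y)\le\varepsilon\big(m+n\sqrt{p(y)}\big)$$
*for every state $y\notin C_r$ with $m\le n$ remaining jobs. Then $\mathbb E[\mathrm{OPT}]\ge(1-\varepsilon)\mathbb E[\mathrm{SEPT}_r]$ on every instance with $n_A=n$.*

*Proof.* Let $\tau=\tau^r$. By Lemma 3(b) and (d), and Jensen's inequality,
$$\mathbb E[\mathrm{SEPT}_r]-\mathbb E[\mathrm{OPT}]=n_B\,\mathbb EV^*(x_\tau)\le\varepsilon\,n_B\big(\mathbb E[n-\tau]+n\sqrt p\big).$$
Since $V_r\le\mathbb E\tau$, we also have
$$\mathbb E[\mathrm{SEPT}_r]\ge\frac{pn^2+n_B^2}2+n_B(n-V_r)\ge n_B\big(n\sqrt p+\mathbb E[n-\tau]\big).\qquad\square$$

### 4.1 Performance guarantee for many jobs of class $J^A$

Both bounds of Theorem 2 are attained at every depth.

**Theorem 3.** *For every fixed $r\ge0$,*
$$\lim_{n_A\to\infty}\ \sup_{n_B}R(\mathrm{SEPT}_r;n_A,n_B)=\frac1{1-\rho(r)},$$
*and for every fixed $n_B$,*
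$$\lim_{n_A\to\infty}n_A\big(R(\mathrm{SEPT}_r;n_A,n_B)-1\big)=2n_B\gamma(r).$$

*Proof.* The lower bounds follow from Lemma 3(b) and Theorem 2. For the upper bounds, fix $\eta\in(0,1)$ and put $d=(1-\eta)r$ and $n=n_A$.

Consider a state outside $C_r$ with $m\le n$ remaining jobs and mean $p$. In this state $V_r=0$, so $W_d\le Kp$ by Lemma 4. Using (2) and $V^*\le n$, we find
$$V^*\le\rho(d)\,m(1+\sqrt p)+\min\{Kp,n\}\le\Big(\rho(d)+\sqrt{K/n}\Big)(m+n\sqrt p),$$
where the last step uses $\min\{Kp,n\}\le\sqrt{Kpn}$. By Lemma 5, for all priors and all $n_B$,
$$\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{SEPT}_r]}\ge1-\rho(d)-\sqrt{K/n}. \tag{7}$$

In the initial state, Lemma 4 and (2) give $u_r\le p(\gamma(d)n+K)$. As $\mathbb E[\mathrm{OPT}]\ge pn^2/2$,
$$n\big(R(\mathrm{SEPT}_r;n,n_B)-1\big)\le2n_B\big(\gamma(d)+K/n\big). \tag{8}$$

In (7) and (8), let $n\to\infty$ and then $\eta\downarrow0$. For $r\ge1$, Proposition 1(c) completes the proof. For $r=0$, we have $d=r$ throughout. $\square$

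For $r=0$ the limits are $2$ and $2n_B$, in agreement with [7, 8]. For $r=1$, Proposition 1(b) places the first limit between 1.059 and 1.154.

### 4.2 Performance guarantee for any number of jobs

The additive term in Lemma 4 is too large when $n$ is comparable to $r$. For such states we show that the error decreases geometrically. The first lemma is a cost version of monotonicity results of Yu [14], and its proof follows his use of the convex order.

**Lemma 6.** *The value $V^*(n,\omega,\alpha)$ is convex and nonincreasing in $\omega$. For $n\ge1$,*
$$V^*(n-1,\omega+p,\alpha+1)\le V^*(n,\omega,\alpha).$$

*Proof.* We can write $p_1=pZ_\alpha$, where $\mathbb EZ_\alpha=1$ and
$$S_\alpha(s):=\Pr[Z_\alpha>s]=\min\Big\{1,\Big(\frac{\alpha-1}{\alpha s}\Big)^\alpha\Big\}.$$
Let $\alpha<\alpha'$. As a function of $\ln s$, the function $\ln S_\alpha$ leaves zero earlier than $\ln S_{\alpha'}$, and then decreases linearly at a slower rate. Hence $S_\alpha-S_{\alpha'}$ changes sign once, from negative to positive, at some point $s_0$. The means are equal, so every bounded convex function $f$ on $(0,\infty)$, with right derivative $f'$, satisfies
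$$\mathbb Ef(Z_\alpha)-\mathbb Ef(Z_{\alpha'})=\int_0^\infty\big(f'(s)-f'(s_0)\big)\big(S_\alpha(s)-S_{\alpha'}(s)\big)\,\mathrm ds\ge0. \tag{9}$$

Write $F_n(p,\alpha)=V^*(n,p(\alpha-1),\alpha)$. Then $F_0=0$ and
$$F_n(p,\alpha)=\big(1-p+\mathbb EF_{n-1}(pZ_\alpha,\alpha+1)\big)^+.$$
By induction, $F_n$ is convex and nonincreasing in $p$. By induction and (9), it is nonincreasing in $\alpha$. It is nondecreasing in $n$ by the definition of $V^*$. Therefore $F_{n-1}(p,\alpha+1)\le F_n(p,\alpha)$, which is the stated inequality. $\square$

**Lemma 7.** *If $n\ge1$ and $b\ge1$, then $V^*\le n\exp\big(-(b-1)^2/(2n)\big)$.*

*Proof.* Let $\nu$ be the first $t$ with $b_t<1$. Each term $1-p_t$ is at most 1, and it is negative for $t<\nu$. Hence $V^*\le n\Pr[\nu\le n]$.

In a state with excess at least 1 we have $\omega\ge\alpha$, so the next processing time $X$ satisfies $\Pr[X>y]\ge e^{-y}$. For $\lambda\ge0$, this implies
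$$\mathbb Ee^{-\lambda(X-1)}\le\frac{e^\lambda}{1+\lambda}\le e^{\lambda^2/2}.$$
Thus $\exp(-\lambda b_t-\lambda^2t/2)$, stopped at $\nu$, is a supermartingale. It follows that $\Pr[\nu\le n]\le\exp(-\lambda(b-1)+\lambda^2n/2)$. Take $\lambda=(b-1)/n$. $\square$

**Lemma 8.** *Let $N\ge2$ and $D=1+2\sqrt{N\ln N}$. In every state with $n\le N$ and $\alpha\ge2$,*
$$u_j\le\frac1N+Ne^{-j/(9D)}.$$

*Proof.* These states are closed under transitions. Let $a_j$ be the supremum of $u_j$ over them. Then $a_0\le N$, and $a_j$ is nonincreasing. It suffices to show that $a_j\ge1/N$ implies
$$a_{j+1}\le a_j-\frac{a_j-1/N}{9D}. \tag{10}$$
By Lemma 3(d), we only need to bound $V^*(x)$ for such states $x\notin C_{j+1}$ with $n\ge1$. Since $x\notin C_0$, we have $b\ge0$ and $p\ge1$. Since $x\notin C_j$, we have $V^*(x)\le a_j$.

Let $\varphi(y)=V^*(n-1,\omega+y,\alpha+1)$. By Lemma 6, $\varphi$ is convex and nonincreasing, and $\varphi(p)\le a_j$. For $y=p+D$ the new excess is at least $D$, so $\varphi(p+D)\le1/N$ by Lemma 7 (or trivially, if $n=1$). Consequently,
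$$\varphi(y)\le a_j-\frac{a_j-1/N}D\qquad\text{for all }y\ge p+1 .$$
Furthermore,
$$\Pr[X_1\ge p+1]\ge\Pr[X_1\ge2p]=\Big(\frac{\alpha-1}{\alpha+1}\Big)^\alpha\ge\frac19,$$
because this power equals $\exp(-2\alpha\operatorname{artanh}(1/\alpha))$ and so increases in $\alpha$. Finally, Lemma 3(c) gives
$$V^*(x)=u_{j+1}(x)\le\mathbb Eu_j(x_1)\le\mathbb E\min\{\varphi(X_1),a_j\}.$$
The last three displays yield (10). $\square$

We now combine the estimates for small and large $n$.

**Theorem 4.** *As $r\to\infty$,*
$$\sup_{n_A,n_B}R(\mathrm{SEPT}_r;n_A,n_B)=1+\frac{\kappa/2+o(1)}r .$$

*Proof.* The lower bound is Corollary 1. For the upper bound, let $r$ be large and put
$$k=\lceil\sqrt r\,\rceil,\qquad j=r-k,\qquad N=\lceil r^{7/4}\rceil,\qquad\eta=r^{-1/8},\qquad d=(1-\eta)j .$$
Then $d/r\to1$, and the constants in Lemmas 4 and 8 satisfy $K=O(r^{1/8})$ and $D=O(r^{7/8}\sqrt{\ln r})$. Define
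$$\varepsilon_r=H(d)+\frac{K(1+\sqrt r)}N+\frac1j\Big(\frac1N+Ne^{-j/(9D)}\Big).$$
The last two terms are $o(1/r)$, so $\varepsilon_r=(\kappa+o(1))/r$ by Proposition 1(d).

We first show that $u_j\le\varepsilon_rn$ in every state with $\alpha\ge k+1$.

- If $n\le j$, then $u_j=0$ by Lemma 3(c).
- If $j<n\le N$, the claim follows from Lemma 8.
- If $n>N$ and $b\ge d$, then $u_j\le V^*\le nH(d)$.
- If $n>N$ and $b<d$, then $p=1+b/(\alpha-1)\le1+\sqrt r$. Lemma 4 and (2) give $u_j\le nH(d)+K(1+\sqrt r)\le\varepsilon_rn$.

Now take an arbitrary state. If $n\le r$, then $u_r=0$. Otherwise, applying Lemma 3(c) $k$ times gives $u_r(x)\le\mathbb Eu_j(x_k)$, and $x_k$ has shape parameter greater than $k+1$. Hence $u_r\le\varepsilon_rn$ in every state.

Outside $C_r$ we have $V^*=u_r$ and $p\ge1$. Lemma 5 therefore applies with $\varepsilon=\varepsilon_r/2$. On every instance,
$$\frac{\mathbb E[\mathrm{SEPT}_r]}{\mathbb E[\mathrm{OPT}]}\le\frac1{1-\varepsilon_r/2}=1+\frac{\kappa/2+o(1)}r.\qquad\square$$

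**Corollary 2.** *As $\varepsilon\downarrow0$, the smallest depth at which a performance guarantee of $1+\varepsilon$ is possible is $(\kappa/2+o(1))/\varepsilon$. The number of rounds of policy improvement needed to reach this guarantee from SEPT has the same asymptotic value.*

## 5 Concluding remarks

In [7], the asymptotic optimality of SEPT for $n_B=1$ is explained informally by its decisions nearly agreeing with those of OPT when $n_A$ is large. Our results point to a different reason. Whenever the prior makes SEPT start with $J^B$, Lemma 2 shows that OPT starts with $J^A$ for all large $n_A$. The resulting loss is linear in $n_A$, and it remains linear at every fixed depth. The ratio tends to one because all policies pay the same quadratic cost within class $J^A$.

The lower bounds concern bounded depth, and do not apply to every simple policy. For example, the sampling rule in the proof of Lemma 2, with $k\to\infty$ and $k=o(n_A)$, is asymptotically optimal for each fixed prior. Its depth grows with $n_A$.

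Two questions remain open. For a fixed $r\ge1$, we have not determined whether the performance guarantee of $\mathrm{SEPT}_r$ over all $n_A$ equals its limiting value $1/(1-\rho(r))$. We also do not know whether the order $1/r$ persists when several classes have unknown rates, since the problem is then no longer a single stopping problem.
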